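\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\heps}{\widehat\varepsilon}
\newcommand{\mcor}{\operatorname{mc}}
\newcommand{\rad}{\operatorname{rad}}

\title{From Majority Budgets to Sharp Recovery Thresholds\\ for Overlapping Connector Routes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CertBind certifies top-$k$ retrieval over a connector graph when no $b$ corrupted edges reach half of the declared routes. Its radius carries a factor $\sqrt d$. We determine the true limits of this problem. Let $\tau$ be the least number of edges meeting every route, and let each route contain at most $L$ shared edges. For $2b<\tau$, we give an exact maximal-correlation formula for the dimension-free minimax radius of every route family. One estimator is minimax without knowing the noise level. For every $b<\tau$, a list of optimal length yields a covered candidate set and a valid point certificate. Overlap creates a threshold for this length. When $L=2$, lists stay bounded exactly when the guaranteed ratio $\tau/b$ exceeds $171/125$. At distance $\eta$ above that value, the worst length is $141/(125\eta)+O(1)$. For large $L$, the threshold is $2-\Theta(L^{-2})$. Recovery of a single center takes polynomial time when $\tau/b>L+1$, and this ratio is optimal under the Unique Games Conjecture.
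\end{abstract}

\section{Introduction}
A graph of frozen encoders and learned connectors offers several routes from a query to a retrieval gallery. Routes reuse connectors, so one faulty edge can spoil many outputs. CertBind \citep{cao2026} gives a finite-sample certificate for this setting. Its main theorem (Theorem~3 there) takes the coordinate median of the route outputs. It assumes $b<\kappa_{1/2}$, where $\kappa_{1/2}$ is the least number of edges meeting at least half of the routes. It returns the radius $\sqrt d\,\heps_\infty$, where $\heps_\infty$ is a conformal quantile of $\ell_\infty$ residuals, and a covered top-$k$ candidate set.

That budget is sharp for the median, but a simple family shows how much it leaves unused. Take $2L$ shared edges and one route through each $L$ of them. A random shared edge meets each route with probability $1/2$. Hence no pruning or reweighting gives a majority that withstands a single fault. Yet $L+1$ edges are needed to meet every route. Our certificate tolerates $\lfloor L/2\rfloor$ faults on this family with one center and $L$ faults with a list.

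The governing quantity is the redundancy ratio $\tau/b$. It decides whether one center suffices, whether a short list suffices, and whether a center can be found quickly. The last two answers depend on the amount of overlap. Table~\ref{tab:regimes} collects the thresholds.

We prove three groups of results.
\begin{enumerate}
\item \textbf{The exact radius of every route family.} The dimension-free minimax radius is $(1-\varrho^2)^{-1/2}$ times the clean residual. Here $\varrho$ is the value of a correlation game between a fault set and a surviving route. One noise-independent estimator is minimax in each dimension (Theorem~\ref{thm:radius}).
\item \textbf{Certificates up to the transversal number.} We find the optimal list length for every $b<\tau$ (Theorem~\ref{thm:list}). We locate the threshold for bounded lists exactly when $L\le2$, and we find the order of its distance from $2$ as $L$ grows (Theorem~\ref{thm:threshold}). The calibrated certificate then holds for every $b<\tau$ (Theorem~\ref{thm:main}).
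\item \textbf{The redundancy needed for efficient recovery.} Ratio $L+1$ suffices for polynomial time. No smaller ratio does under the Unique Games Conjecture (Theorem~\ref{thm:compute}).
\end{enumerate}
Each statement is followed by its proof.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Ratio $\tau/b$ & Guarantee & Below this ratio \\
\midrule
above $1$ & at most $\binom{b+L}{L}$ centers & all outputs can be erased \\[2pt]
above $171/125$, for $L=2$ & boundedly many centers & lists are unbounded \\
above $2-\Theta(L^{-2})$, for large $L$ & boundedly many centers & lists are unbounded \\
above $2$ & one center, minimax radius & one center is impossible \\
above $L+1$ & one center in polynomial time & conditionally hard for $L\ge2$ \\
\bottomrule
\end{tabular}
\caption{Worst-case thresholds for families with at most $L$ shared edges per route. The list bound in the second and third rows depends only on $L$ and the distance to the threshold.}
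\label{tab:regimes}
\end{table}

\section{Related Work}
\paragraph{Reliable transmission over faulty routes.}
The requirement that no two fault sets cover everything is the $Q^2$ condition of \citet{hirt2000}. \citet{maurer2015} show that exact messages can be delivered along a family of paths precisely when its minimum cut exceeds twice the number of faults. The noiseless threshold $2b<\tau$ is therefore known. We address the radius under noise, the regime beyond this threshold, and the cost of decoding.

\paragraph{Robust aggregation in Euclidean space.}
\citet{minsker2015} and \citet{hsu2016} give dimension-free radii when a majority of the inputs is accurate. \citet{cambus2026} minimize a relative distance to candidate balls, and our estimator has the same min--max form. \citet{milentijevic2026} prove that if every $h$ balls of a finite family intersect, then all intersect after inflation by $\sqrt{h/(h-1)}$. This is the closest earlier result on the radius, and it implies the universal upper bound in Theorem~\ref{thm:radius}(1). We borrow their step of balancing the tight directions and obtain the exact constant of each family. Our duality resembles that of \citet{sun2006} between mixing rates and maximum variance unfolding.

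\paragraph{Lists, intersecting families, and conformal inference.}
\citet{charikar2017} use lists for estimation without a clean majority. Our list bounds use the set-pair inequality of \citet{bollobas1965}, the intersection theorem of \citet{ahlswede1997}, and the random-walk method of \citet{frankl1987}. The lower bound for $L=2$ uses the same comparison with $2$-intersecting families that underlies the vertex cover hardness of \citet{dinur2005}. Its link to list length and the matching upper bound are, to our knowledge, new. Calibration is split conformal \citep{vovk2005}, and the passage from score intervals to a candidate set is taken from \citet{cao2026}.

\section{Setting, Threat Model, and Overlap Parameters}
Let $\calP$ be a declared family of $m\ge1$ routes between two nodes of a directed graph. We identify a route with its edge set. For one query, route $p$ reports $y_p\in\R^d$, and the native target is $y^*$. Norms are Euclidean unless marked otherwise.

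Fix a budget $b\ge1$. A \emph{fault set} is a set $F$ of at most $b$ edges. Its \emph{survivors} are $\calP_F=\{p\in\calP:p\cap F=\varnothing\}$. We use the path-output model of \citet{cao2026}. Survivors of the realized fault set report their clean outputs, and the other routes report arbitrary vectors.

A \emph{transversal} of $\calQ\subseteq\calP$ is an edge set meeting every route of $\calQ$. Let $\tau(\calQ)$ be its least size and put $\tau=\tau(\calP)$. If $b\ge\tau$, the adversary controls every output. We therefore assume $b<\tau$, so that each fault set has a survivor. The condition $b<\kappa_{1/2}$ implies $2b<\tau$. Otherwise a transversal splits into two fault sets, and one of them meets at least half of the routes.

\paragraph{Explanation radius.}
For observed outputs $y=(y_p)$, define
\begin{equation}
r_y(x)=\min_{|F|\le b}\ \max_{p\in\calP_F}\|y_p-x\|,
\qquad K_\eps(y)=\{x:r_y(x)\le\eps\}.
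\end{equation}
A minimizing $F$ is a \emph{witness} for $x$. The compact set $K_\eps(y)$ consists of exactly the targets that can produce $y$ from clean residuals of size at most $\eps$.

\paragraph{Overlap order.}
An edge is \emph{shared} if it lies on at least two routes. The \emph{overlap order} is the least $L\ge1$ such that every route has at most $L$ shared edges. It never exceeds the largest hop count. The \emph{core} of a route is its set of shared edges, or one fixed edge of the route if it has none.

An edge of a route that is outside its core lies on no other route. Replacing it by an edge of that core loses no contaminated route. Thus transversals and fault sets may be taken to consist of core edges. Such a set meets a route exactly when it meets its core.

\paragraph{Realizing hypergraphs.}
Every hypergraph $\calH$ with nonempty hyperedges of size at most $L$ gives a family of overlap order at most $L$. Represent each ground element by an edge with its own two endpoints. For each hyperedge, join the source, its elements, and the destination by fresh private paths. By the replacement above, this preserves the transversal number of every subfamily. We describe all constructions as hypergraphs.

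\section{Path-Scale Recovery with the Exact Radius}
We begin with rules that return one center. Let $\rad$ denote the radius of the smallest enclosing ball. The least worst-case error at clean residual one is
\begin{equation}
R_d=\sup_{y}\ \rad K_1(y).
\end{equation}
Equal outputs show that $R_d\ge1$.

The following game evaluates $R_d$ from the route incidence alone. The adversary picks a law $\mu$ on fault sets. The defender picks a joint law $\pi$ of $(F,p)$ with $F\sim\mu$ and $p\in\calP_F$. Write $\Pi(\mu)$ for the polytope of these laws. The payoff is the maximal correlation \citep{renyi1959}, given by
\[
\mcor(\pi)^2=\sup\bigl\{\E\bigl(\E[f(F)\mid p]\bigr)^2:\ \E f(F)=0,\ \E f(F)^2\le1\bigr\}.
\]
The value of the game is
\begin{equation}
\varrho=\sup_\mu\ \min_{\pi\in\Pi(\mu)}\mcor(\pi).
\end{equation}

\begin{theorem}[Exact recovery radius]\label{thm:radius}
Suppose $2b<\tau$ and let $h=\lfloor(\tau-1)/b\rfloor\ge2$.
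\begin{enumerate}
\item In every dimension, $R_d\le(1-\varrho^2)^{-1/2}\le\sqrt{h/(h-1)}\le\sqrt2$. Also $R_1=1$.
\item There is an estimator $\widehat y=\widehat y(y)$ with $\|\widehat y-x\|\le R_d\,r_y(x)$ for all $y$ and all $x$.
\item For $d\ge m$, we have $R_d=(1-\varrho^2)^{-1/2}$.
\item For each pair $(\tau,b)$, the supremum of $\varrho^2$ over route families is $1/h$.
\end{enumerate}
\end{theorem}

\paragraph{Proof.}
\emph{Part 1.} Suppose $K_1(y)$ is nonempty, and translate its smallest enclosing ball to have center $0$. Call its radius $R$. The center lies in the convex hull of the contact points. Hence there is a finitely supported random $X\in K_1(y)$ with $\E X=0$ and $\|X\|=R$. Let $F$ be a witness for $X$ and let $\mu$ be its law. Draw $p$ given $F$ from an optimal $\pi\in\Pi(\mu)$, conditionally independently of $X$. Applying the definition of $\mcor$ to each coordinate of $\E[X\mid F]$ gives
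\[
1\ge\E\|X-y_p\|^2\ge R^2-\E\|\E[X\mid p]\|^2\ge(1-\varrho^2)R^2 .
\]

To bound $\varrho$, draw $F_1,\dots,F_h$ independently from any $\mu$. Their union has fewer than $\tau$ edges. Let $p$ be the first route, in a fixed order, that avoids it. By symmetry, $\E[f(F_1)\mid p]=\E[h^{-1}\sum_if(F_i)\mid p]$. For centered $f$, its second moment is at most $\E f(F_1)^2/h$. Thus $\varrho^2\le1/h$. This is the averaging behind the maximal correlation of partial sums \citep{dembo2001}.

Any two fault sets have a common survivor. For $d=1$, the set $K_1(y)$ therefore has diameter at most $2$ and radius at most $1$.

\emph{Part 2.} We show that the closed balls $B(x,R_d\,r_y(x))$, for $x\in\R^d$, have a common point. We then let $\widehat y$ be the common point of least norm. If $r_y(x_0)=0$ for some $x_0$, every fault set has a survivor with output $x_0$, so $x_0$ is a common point.

Otherwise, by compactness, it suffices to treat finitely many points $x_i$ with witnesses $F_i$. Let
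\[
\gamma=\min_o\max_i\frac{\|x_i-o\|}{r_y(x_i)} .
\]
We must show $\gamma\le R_d$, so assume $\gamma>1$. Translate the minimizer to $0$ and keep only the indices attaining the maximum. The origin lies in the convex hull of the unit vectors $u_i=x_i/\|x_i\|$. If it did not, a small step in a separating direction would decrease the maximum.

For $p\in\calP_{F_i}$ we have $\|y_p-x_i\|\le\|x_i\|/\gamma$. Hence $y_p\ne0$ and
\[
2\langle x_i,y_p\rangle\ge\|y_p\|^2+(1-\gamma^{-2})\|x_i\|^2
\ge2\sqrt{1-\gamma^{-2}}\,\|x_i\|\,\|y_p\| .
\]
Define new outputs $y'_p=\sqrt{\gamma^2-1}\,y_p/\|y_p\|$, with $y'_p=0$ when $y_p=0$. For $p\in\calP_{F_i}$,
\[
\|\gamma u_i-y'_p\|^2\le\gamma^2+(\gamma^2-1)-2(\gamma^2-1)=1 .
\]
So every $\gamma u_i$ lies in $K_1(y')$. These points have norm $\gamma$ and contain $0$ in their convex hull. Their enclosing radius is therefore $\gamma$, and $\gamma\le R_d$.

\emph{Part 3.} First, $R_d$ is constant for $d\ge m$. Indeed, the affine hull $A$ of the outputs is then a proper subspace. Membership of $x$ in $K_1(y)$ depends only on its projection to $A$ and its distance from $A$. By symmetry the enclosing center lies in $A$, so the radius does not depend on $d$. We may thus take $d$ as large as needed.

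Fix $\mu$ with at least two atoms, since a single atom has payoff zero. Put $c=\min_{\pi\in\Pi(\mu)}\mcor(\pi)$. Consider vectors $v_F$, indexed by the support of $\mu$, with $\E_\mu v_F=0$ and $\E_\mu\|v_F\|^2=1$. Their Gram matrices $G$ form a compact convex set. Define
\[
V(\pi,G)=\min_{(z_p)}\E_\pi\|v_F-z_p\|^2=1-\E_\pi\|\E[v_F\mid p]\|^2 .
\]
In the minimum, each $z_p$ may be restricted to the convex hull of the $v_F$. The first expression is continuous and concave in $\pi$, and the second is affine in $G$. Also $\min_GV(\pi,G)=1-\mcor(\pi)^2$. The minimax theorem \citep{sion1958} gives vectors $v_F$ with $\max_\pi V(\pi,G)=1-c^2$.

A second application exchanges $\pi$ and $z$. It gives outputs $z=(z_p)$ with
\[
1-c^2=\E_\mu\max_{p\in\calP_F}\|v_F-z_p\|^2\ge\E_\mu\,r_z(v_F)^2 .
\]
Part 2 now yields
\[
1\le\E_\mu\|v_F-\widehat y(z)\|^2\le R_d^2\,(1-c^2).
\]
Taking the supremum over $\mu$ matches the bound of Part 1.

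\emph{Part 4.} For large $n$, take all subsets of size $nb-\tau+1$ of a ground set of size $nb$. The transversal number is $\tau$. Let $\mu$ be uniform on $n$ disjoint fault sets of size $b$. Assign to them the unit vertices $v_F$ of a centered regular simplex. A route avoids at most $h$ of these sets. Every convex combination of $h$ vertices has squared norm at least $(n-h)/(h(n-1))$. Hence $\varrho^2\ge(n-h)/(h(n-1))$, which tends to $1/h$. \qed

\paragraph{Design consequence.}
A family is accurate when a surviving route can be chosen so that it reveals little about the fault set. Part 2 shows that ignorance of the noise level costs nothing. The estimator can be frozen before calibration and still be minimax.

\section{Path-Scale List Recovery beyond One Center}
When $2b\ge\tau$, two fault sets can leave disjoint survivors, and each group of survivors can support a different target. Define the \emph{ambiguity number}
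\begin{equation}
\ell=\max\{n:\text{there are fault sets }F_1,\dots,F_n\text{ with pairwise disjoint survivors}\}.
\end{equation}
Two fault sets have disjoint survivors exactly when their union is a transversal. Hence $\ell=1$ if and only if $2b<\tau$.

The \emph{list rule} at level $\eps$ scans the fault sets in a fixed order. It keeps $F$ if the outputs on $\calP_F$ fit in a ball of radius $\eps$ and $\calP_F$ is disjoint from the survivors of all sets kept earlier. For each kept $F$, it returns the center $z_F$ of the smallest ball enclosing these outputs.

\begin{theorem}[Optimal list length]\label{thm:list}
Let $b<\tau$.
\begin{enumerate}
\item The list rule returns at most $\ell$ centers, and the balls of radius $2\eps$ around them cover $K_\eps(y)$.
\item No rule with fewer than $\ell$ centers has a finite worst-case radius, even for $\eps=0$. With $\ell$ centers and $d\ge2$, no factor below $2$ is valid for all families.
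\item If the overlap order is at most $L$, then $\ell\le\binom{b+L}{L}$, and equality can occur.
\end{enumerate}
\end{theorem}

\paragraph{Proof.}
The kept sets have disjoint survivors, so there are at most $\ell$ of them. A witness for $x\in K_\eps(y)$ passes the ball test. It therefore shares a survivor $p$ with some kept $F$. Both $x$ and $z_F$ lie within $\eps$ of $y_p$, which proves Part 1.

For Part 2, take $F_1,\dots,F_\ell$ with disjoint survivors and points $x_1,\dots,x_\ell$ arbitrarily far apart. Set $y_p=x_i$ on $\calP_{F_i}$. Then every $x_i$ lies in $K_0(y)$. For the factor, take an odd number $m\ge5$ of edge-disjoint routes and $b=m-2$, so that $\ell=(m-1)/2$. Put the outputs at the side midpoints of a regular $m$-gon with side $2$. Every vertex lies in $K_1(y)$. One of $\ell$ covering balls contains three vertices, and hence two nonadjacent ones. Its radius is at least $2\cos(\pi/m)$, which tends to $2$.

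For Part 3, take the $F_i$ to consist of core edges, and let $C_i$ be the core of a survivor of $F_i$. Then $|F_i|\le b$, $|C_i|\le L$, and $F_i\cap C_j=\varnothing$ exactly when $i=j$. The theorem of \citet{bollobas1965} states that there are at most $\binom{b+L}{L}$ such pairs. The $L$-subsets of a set of size $b+L$ attain the bound. \qed

\medskip
The bound in Part 3 grows with the budget. We next ask how much redundancy keeps the list bounded at every scale. For $n\ge2$, define
\begin{equation}
\Gamma_L(n)=\sup\{\tau/b:\ \text{overlap order at most }L,\ \ 1\le b<\tau,\ \ \ell\ge n\}.
\end{equation}
A ratio above $\Gamma_L(n)$ guarantees fewer than $n$ centers, and no ratio below it does. The sequence is nonincreasing in $n$. Its limit $\Gamma_L(\infty)$ is the threshold for bounded lists.

\begin{theorem}[Redundancy thresholds for bounded lists]\label{thm:threshold}
\leavevmode
\begin{enumerate}
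\item $\Gamma_1(n)=n/(n-1)$.
\item $\Gamma_L(n)=2$ for $2\le n\le L+1$, and $\Gamma_L(L+2)=2-4/(L^2+3L+4)$.
\item As $n\to\infty$,
\[
\Gamma_2(n)=\frac{171}{125}+\frac{141}{125\,n}+O(n^{-2}).
\]
\item For $L\ge16$,
\[
2-\frac{64}{(L-1)^2}\le\Gamma_L(\infty)\le2-\frac4{L^2+3L+4}.
\]
\end{enumerate}
\end{theorem}

The proof uses two lemmas. Call a family $\calA$ of subsets of $[n]$ \emph{deficient} if any $L$ members, with repetition allowed, leave at least two points uncovered. For nonnegative weights $w_T$ on the nonempty sets $T\subseteq[n]$, not all zero, put
\[
b(w)=\max_{i}\sum_{T\ni i}w_T,\qquad
t(w)=\min_{\calA\text{ deficient}}\ \sum_{T\notin\calA}w_T .
\]

\begin{lemma}[Reduction to edge types]\label{lem:types}
$\Gamma_L(n)=\sup_wt(w)/b(w)$.
\end{lemma}

\paragraph{Proof.}
Take fault sets $F_1,\dots,F_n$ of core edges with disjoint survivors. Give edge $e$ the type $\{i:e\in F_i\}$, and let $w_T$ count the edges of type $T$. Then $b(w)\le b$. Each route meets at least $n-1$ of the $F_i$ through at most $L$ core edges. So for any deficient $\calA$, it contains an edge whose type is nonempty and outside $\calA$. These edges form a transversal, and $\tau\le t(w)$.

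For the converse, weight one on each set of size $n-1$ gives the ratio $n/(n-1)>1$. By continuity and scaling, it therefore suffices to treat integer weights with $t(w)>b(w)$. Create $w_T$ elements of each type $T$. Take as hyperedges all sets of at most $L$ elements whose types cover at least $n-1$ points. The types of the elements outside a transversal form a deficient family, so $\tau\ge t(w)$. Let $F_i$ consist of the elements whose type contains $i$. Then $|F_i|\le b(w)<\tau$, and each hyperedge avoids at most one $F_i$. Hence $\ell\ge n$ at budget $b(w)$. \qed

\medskip
The second lemma is the biased form of the random-walk bound of \citet{frankl1987}. We recall its proof.

\begin{lemma}[Random-walk bound]\label{lem:walk}
Let $s,t\ge1$, and suppose any $s$ members of $\calA\subseteq2^{[n]}$ leave at least $t$ points uncovered. Let $T$ contain each point independently with probability $q\in(0,1)$. If $\alpha\in(0,1)$ satisfies $1-q+q\alpha^s\le\alpha$, then $\Pr(T\in\calA)\le\alpha^t$.
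\end{lemma}

\paragraph{Proof.}
Take a family of largest measure with the stated property. The standard shifting operations preserve both the property and the measure. We may thus assume that $\calA$ is closed under replacing an element by a larger one. By maximality, it is also closed under subsets.

Suppose some member $T$ has $|T\cap[t+sj]|>j$ for every $j\ge0$ with $t+sj\le n$. Then $\calA$ contains the progression $\{t+i,t+i+s,\dots\}\cap[n]$ for each $0\le i<s$. These $s$ sets leave only $t-1$ points uncovered, a contradiction. So for each member $T$, the process $\alpha^{s|T\cap[i]|-i}$ is at least $\alpha^{-t}$ at some time $i\le n$. For random $T$, this process is a nonnegative supermartingale starting at $1$. The maximal inequality gives the claim. \qed

\paragraph{Proof of Theorem~\ref{thm:threshold}.}
We use Lemma~\ref{lem:types} throughout, together with the bound
\begin{equation}\label{eq:load}
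\sum_Tw_T\,|T|/n\le b(w).
\end{equation}
Let $w_{ij}$ be the total weight of the sets containing both $i$ and $j$. The sets avoiding $i$ and $j$ form a deficient family. Therefore
\begin{equation}\label{eq:pair}
t(w)\le2b(w)-w_{ij}.
\end{equation}

\emph{Part 1.} For $L=1$, the sets of size at most $n-2$ form a deficient family. Equation~\eqref{eq:load} gives $t(w)\le b(w)\,n/(n-1)$. Weight one on each set of size $n-1$ attains this bound.

\emph{Part 2.} Equation~\eqref{eq:pair} gives $\Gamma_L(n)\le2$. For $n=L+1$, weight one on each singleton gives $t(w)=2$ and $b(w)=1$. Monotonicity covers smaller $n$.

Now let $n=L+2$ and $M=\binom n2$. The singletons form a deficient family, so
\[
t(w)\le\sum_{i<j}w_{ij}\le M\bigl(2b(w)-t(w)\bigr).
\]
Thus $t(w)/b(w)\le2M/(M+1)$, which is the stated value. For equality, put weight $2$ on each pair and $\binom L2$ on each singleton. Then $b(w)=M+1$. Let $\calA$ be deficient. If two points lie in no member, the weight outside $\calA$ is at least $2b(w)-2=2M$. Otherwise $\calA$ contains no pair, since a pair and $L-1$ further members would cover $L+1$ points. The weight outside $\calA$ is again at least $2M$.

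\emph{Part 3, upper bound.} If $|S|=2j+2$, the family $\{T:|T\cap S|\le j\}$ is deficient for $L=2$. Choose $j=1$ with probability $1/16$ and $j=2$ otherwise. Then choose $S\subseteq[n]$ uniformly among the sets of that size. Fix a set $T$ of size $qn$, and write
\[
\sigma_i=\prod_{a=0}^{i-1}\frac{qn-a}{n-a}.
\]
By inclusion--exclusion, $T$ lies outside the random family with probability
\[
\Phi_n(q)=\tfrac1{16}(6\sigma_2-8\sigma_3+3\sigma_4)
+\tfrac{15}{16}(20\sigma_3-45\sigma_4+36\sigma_5-10\sigma_6).
\]
Averaging over the family and using Eq.~\eqref{eq:load} gives $\Gamma_2(n)\le\max_q\Phi_n(q)/q$, where $q\in\{1/n,\dots,1\}$. For $2\le i\le6$, uniformly in $q$,
\begin{equation}\label{eq:expand}
\frac{\sigma_i}q=q^{i-1}-\binom i2\frac{q^{i-2}(1-q)}n+O(n^{-2}).
\end{equation}
Hence $\Phi_n(q)/q=\varphi(q)+\psi(q)/n+O(n^{-2})$, where
\[
\varphi(q)=\frac{6q+292q^2-672q^3+540q^4-150q^5}{16},
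\qquad
\psi(q)=-\frac{1-q}2\,\bigl(q\varphi(q)\bigr)''.
\]
Expanding both sides verifies the identity
\begin{equation}
\frac{171}{125}-\varphi(q)
=\frac1{16}\Bigl(q-\frac35\Bigr)^2\Bigl[\frac{184}5+(1-q)(24+210q-150q^2)\Bigr].
\end{equation}
On $[0,1]$, the right side is at least $2(q-3/5)^2$. The second derivative of $q\varphi(q)$ at $3/5$ is $-141/25$, so $\psi(3/5)=141/125$. If $C$ is a Lipschitz constant for $\psi$ on $[0,1]$, then
\[
\varphi(q)+\frac{\psi(q)}n
\le\frac{171}{125}+\frac{141}{125n}-2\Bigl(q-\frac35\Bigr)^2+\frac Cn\Bigl|q-\frac35\Bigr|
\le\frac{171}{125}+\frac{141}{125n}+\frac{C^2}{8n^2}.
\]

\emph{Part 3, lower bound.} We use the following case of the complete intersection theorem \citep{ahlswede1997}. Let $a\ge5$ and $\frac52(a-1)\le n\le3(a-1)$. Among families of $a$-subsets of $[n]$ in which any two members share at least two points, the family $\{A:|A\cap[4]|\ge3\}$ has maximum size.

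Take $n=5j$ with $j\ge2$, and put weight one on each set of size $3j-1$. The complements have size $a=2j+1$. A family of these sets is deficient exactly when any two complements share at least two points. So $\{T:|T\cap[4]|\le1\}$ is a deficient family of maximum weight. With $q=3/5-1/n$, Eq.~\eqref{eq:expand} gives
\begin{align*}
\frac{t(w)}{b(w)}=\frac{6\sigma_2-8\sigma_3+3\sigma_4}{q}
&=6q-8q^2+3q^3-\frac{(1-q)(6-24q+18q^2)}n+O(n^{-2})\\
&=\frac{171}{125}+\frac9{25n}+\frac{96}{125n}+O(n^{-2}).
\end{align*}
This matches the upper bound. Monotonicity extends the estimate to all $n$, because rounding up to a multiple of $5$ changes $1/n$ by $O(n^{-2})$.

\emph{Part 4.} The upper bound follows from Part 2. For the lower bound, let $s=\lfloor L/2\rfloor\ge8$ and $q=2/s$. For any $n\ge2$, set $w_T=q^{|T|}(1-q)^{n-|T|}$, and add weight $\frac14-q+\frac{q^2}2\ge0$ to each singleton. Then $b(w)=\frac14+\frac{q^2}2$.

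Let $\calA$ be deficient. If two points lie in no member, the weight outside $\calA$ is at least $2b(w)-q^2=\frac12$. Otherwise, any $s$ members leave at least $s+2$ points uncovered. If they left fewer, at most $s$ further members would cover all but one of the remaining points, contradicting $2s\le L$. Apply Lemma~\ref{lem:walk} to $\calA\cup\{\varnothing\}$ with $\alpha=1-1/s$. Its hypothesis holds because $\alpha^s\le\frac12$. The weight outside $\calA$ is then at least $1-\alpha^{s+2}\ge\frac12$. Hence
\[
\Gamma_L(n)\ge\frac2{1+2q^2}\ge2-\frac{16}{s^2}\ge2-\frac{64}{(L-1)^2}
\]
for every $n$. \qed

\paragraph{Design consequence.}
Edge-disjoint routes give bounded lists at every fixed ratio above $1$. Two shared edges per route already destroy this property. For $L=2$ and $\tau/b\ge171/125+\eta$, Part 3 shows that the worst list length is $141/(125\eta)+O(1)$ as $\eta\downarrow0$. At $\eta=0$ it is unbounded. Thus $b/\tau$ can approach $125/171\approx0.731$, compared with $1/2$ for a single center. Three centers suffice whenever $b/\tau<7/12$.

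\section{Query-Scale Certification up to the Transversal Number}
Calibration turns these deterministic guarantees into a retrieval certificate. A clean split supplies $N$ targets $y_i^*$ and route outputs $y_{i,p}$. Put $Z_i=\max_p\|y_{i,p}-y_i^*\|$, and let $Z_{N+1}$ be the same residual for the future query before corruption. Let $\heps$ be the order statistic of $Z_1,\dots,Z_N$ at rank $\lceil(N+1)(1-\delta)\rceil$. We assume this rank is at most $N$, since otherwise the radius is infinite and the whole gallery is returned.

The gallery consists of $g_1,\dots,g_J$ with norms at most one. Fix $1\le k<J$. Let $s_j^*=\langle y^*,g_j\rangle$, let $S_k^*$ be the native top-$k$ set, and let $\Delta^*$ be the gap between the $k$th and $(k+1)$st largest native scores. For a score vector $s$ with $k$th largest entry $s_{(k)}$, write
\[
\calC(s,\rho)=\{j:s_j\ge s_{(k)}-2\rho\}.
\]

If $2b<\tau$, let $\widehat s_j$ be the one-dimensional estimator of Theorem~\ref{thm:radius} applied to $(\langle y_p,g_j\rangle)_p$. Set $\calC_k=\calC(\widehat s,\heps)$. If $2b\ge\tau$, run the list rule at level $\heps$ and take the union over its centers $z$,
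\[
\calC_k=\bigcup_z\calC\bigl((\langle z,g_j\rangle)_j,\,2\heps\bigr).
\]
The output is \textsc{Certified} when $|\calC_k|=k$ and \textsc{Abstain} otherwise.

\begin{theorem}[Calibrated prediction set for every $b<\tau$]\label{thm:main}
Let $b<\tau$, and assume $Z_1,\dots,Z_{N+1}$ are exchangeable. With probability at least $1-\delta$, the following statements hold simultaneously for every realized fault set $F^*$ and all corrupted outputs.
\begin{enumerate}
\item If $2b<\tau$, then $\|\widehat y-y^*\|\le R_d\,\heps\le\sqrt2\,\heps$ and $\max_j|\widehat s_j-s_j^*|\le\heps$.
\item One of the at most $\ell$ list centers lies within $2\heps$ of $y^*$. Its top-$k$ set is $S_k^*$ whenever $\Delta^*>4\heps$.
\item $S_k^*\subseteq\calC_k$.
\item The output is \textsc{Certified} if $2b<\tau$ and $\Delta^*>4\heps$. It is also \textsc{Certified} if $|F^*|<\tau-b$ and $\Delta^*>8\heps$.
\end{enumerate}
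In particular, the probability of a wrong \textsc{Certified} output is at most $\delta$.
\end{theorem}

\paragraph{Proof.}
Exchangeability gives $Z_{N+1}\le\heps$ with probability at least $1-\delta$. On this event, $r_y(y^*)\le\heps$ under every attack. The same bound holds after projection on any $g_j$. Theorem~\ref{thm:radius} with $R_1=1$ gives Part 1. Theorem~\ref{thm:list} gives the first claim of Part 2.

Now suppose $\|s-s^*\|_\infty\le\rho$, so that $|s_{(k)}-s^*_{(k)}|\le\rho$. For $j\in S_k^*$ and $j'\notin S_k^*$,
\[
s_j\ge s^*_{(k)}-\rho\ge s_{(k)}-2\rho,
\qquad
s_{j'}\le s^*_{(k)}-\Delta^*+\rho\le s_{(k)}+2\rho-\Delta^* .
\]
Thus $S_k^*\subseteq\calC(s,\rho)$. If $\Delta^*>2\rho$, then $S_k^*$ is the top-$k$ set of $s$. If $\Delta^*>4\rho$, then $\calC(s,\rho)=S_k^*$. This proves Parts 2 and 3 and the first claim of Part 4.

If $|F^*|<\tau-b$, every kept fault set shares a survivor with $F^*$. All list centers then lie within $2\heps$ of $y^*$, which gives the second claim of Part 4. Finally, a set of size $k$ that contains $S_k^*$ equals it. \qed

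\paragraph{Comparison with the median certificate.}
The calibrated quantiles satisfy $\heps_\infty\le\heps\le\sqrt d\,\heps_\infty$. So the score radius in Part 1 is never larger than that of \citet{cao2026}, and it can be smaller by a factor $\sqrt d$.

The dimension loss of the median is real. Take $2b+1$ edge-disjoint routes, $d=b+1$, and $y^*=0$. Let the survivors report the standard basis vectors and the other routes report the all-ones vector. The coordinate median has error $\sqrt d$, while $\widehat y$ has error at most $\sqrt2$.

For residuals spread evenly over the coordinates, $R_d\,\heps$ can exceed $\sqrt d\,\heps_\infty$ by the factor $R_d$. An operator who expects this can apply the one-dimensional estimator to each coordinate. That retains the radius $\sqrt d\,\heps_\infty$ under the weaker condition $2b<\tau$.

\begin{proposition}[Calibration does not lower the limits]\label{prop:lower}
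Consider possibly randomized rules that see only the calibration data, the gallery, and the route outputs. Require coverage $1-\delta$ for every i.i.d.\ query law and every attack on a fixed fault set.
\begin{enumerate}
\item If $2b<\tau$ and $\delta<(d+1)^{-2}$, no rule can use one ball of radius $R\heps$ with a constant $R<R_d$.
\item If $\ell\ge2$ and $\delta<\ell^{-2}$, no rule can use fewer than $\ell$ balls of radius $R\heps$ with a finite $R$. For $d\ge2$, there is also a gallery and a law with zero residuals and $\Delta^*>0$ on which no rule can always return fewer than $k\ell$ candidates.
\end{enumerate}
\end{proposition}

\paragraph{Proof.}
In each case there are outputs $y$ and targets $x_1,\dots,x_n\in K_1(y)$, with witnesses $F_i$, that no permitted answer covers together when $\heps\le1$. In Part 1, the definition of $R_d$ and Helly's theorem give such targets with $n\le d+1$. In Part 2, take the $n=\ell$ points of $K_0(y)$ from the proof of Theorem~\ref{thm:list}. For the candidate bound, choose them as distinct unit vectors and place $k$ copies of each in the gallery.

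Generate a query by drawing $I$ uniformly from $[n]$. Its target is $x_I$. Its clean outputs are $y_p$ on $\calP_{F_I}$ and $x_I$ elsewhere, so $\heps\le1$. Attack $i$ corrupts $F_i$ and writes $y_p$ on each contaminated route $p$. When $I=i$, this attack produces the observation $y$. The answer at $y$ always misses some target. The failure probabilities of the $n$ attacks therefore sum to at least $1/n$, and one of them is at least $n^{-2}>\delta$. \qed

\section{Computation and Route Planning}
The rules above search over fault sets. A modest increase in redundancy removes this search, and that increase is necessary under standard assumptions.

\begin{theorem}[Threshold for efficient recovery]\label{thm:compute}
Consider families of overlap order at most $L$.
\begin{enumerate}
\item If $2b<\tau$, there is a scalar rule with error at most $r_y(x)$ and a vector rule with error at most $3r_y(x)$, for every target $x$. Both run in time $L^b$ times a polynomial. They run in polynomial time if $\tau>(1+\min\{L,1+\ln m\})\,b$.
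\item Assume $\mathrm P\ne\mathrm{NP}$ and the Unique Games Conjecture. Fix $L\ge2$ and $\eta>0$. No polynomial-time rule has error at most a finite multiple of $r_y(x)$ on all inputs with $\tau>(L+1-\eta)b$, even for $d=1$.
\item For $L\ge3$, the assumption $\mathrm P\ne\mathrm{NP}$ alone gives Part 2 with $L-1/L$ in place of $L+1$.
\end{enumerate}
\end{theorem}

\paragraph{Proof.}
\emph{Part 1.} We need a test that accepts $\calQ\subseteq\calP$ when $\tau(\calQ)\le b$ and rejects it when $\tau(\calQ)\ge\tau-b$. Branching on the core of an unmet route decides whether $\tau(\calQ)\le b$ with at most $L^b$ leaves. This is such a test when $2b<\tau$.

Alternatively, compute a transversal of $\calQ$ within a factor $\lambda$ of optimal, and accept if its size is at most $\lambda b$. This works when $\tau-b>\lambda b$. The union of a maximal family of disjoint cores gives $\lambda=L$. The greedy algorithm gives $\lambda=1+\ln m$ \citep{lovasz1975}.

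Let $F$ be a witness for $x$. The test accepts every family disjoint from $\calP_F$, because $F$ is a transversal of it. The test rejects every family containing $\calP_F$, because $\tau(\calP_F)\ge\tau-b$.

The scalar rule returns the least observed value $t$ for which $\{p:y_p>t\}$ is accepted. This value lies between the smallest and the largest output on $\calP_F$. It is therefore within $r_y(x)$ of $x$.

The vector rule finds a route $p$ and an observed distance $t$, as small as possible, such that $\{p':\|y_{p'}-y_p\|>t\}$ is accepted. It returns $y_p$. Any survivor of $F$ shows that $t\le2r_y(x)$. Acceptance puts some survivor within $t$ of $y_p$. Hence $\|y_p-x\|\le3r_y(x)$.

\emph{Parts 2 and 3.} Consider hypergraphs $\calH$ with hyperedges of size $L$, given with an integer $b$. It is NP-hard to distinguish $\tau(\calH)\le b$ from $\tau(\calH)>\lambda b$ for each fixed $1\le\lambda<L$ under the Unique Games Conjecture \citep{khot2008}. Without that conjecture, this holds for $L\ge3$ and $1\le\lambda<L-1$ \citep{dgkr2005}. We show that a polynomial-time rule for $\tau>\lambda(1+1/L)b$ then implies $\mathrm P=\mathrm{NP}$. Letting $\lambda$ approach $L$ or $L-1$ proves the two parts.

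Given formulas $\phi_0$ and $\phi_1$, we select one that is satisfiable if either is. Reduce them to hypergraphs $\calH_0$ and $\calH_1$, with satisfiable formulas giving small transversals. Taking disjoint copies makes the two budgets equal to a common $b$. Compute a maximal family of disjoint hyperedges in each $\calH_i$. Its size $\nu_i$ satisfies $\nu_i\le\tau(\calH_i)\le L\nu_i$. If some $\nu_i\le\lambda b/L$, then $\phi_i$ is satisfiable and we select it.

Otherwise both transversal numbers exceed $\lambda b/L$. Realize the disjoint union of $\calH_0$ and $\calH_1$ as a route family. Give the routes of $\calH_i$ the output $1-i$. Run the rule with a polynomial time limit. Select $\phi_1$ if it returns $1$, and select $\phi_0$ otherwise.

Suppose exactly one formula $\phi_x$ is satisfiable. Then $\tau>\lambda b+\lambda b/L$, so the input meets the promise. A minimum transversal of $\calH_x$ is a fault set whose survivors all report $x$. Thus $r_y(x)=0$, and the rule must return $x$.

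The last step is the self-reduction argument of \citet{selman1979}. Apply the selector to the two restrictions of a formula at one variable, and repeat with the selected restriction. This decides satisfiability in polynomial time. \qed

\paragraph{Design consequence.}
The scalar rule can supply the scores $\widehat s_j$ in Theorem~\ref{thm:main}. Above ratio $L+1$, the retrieval certificate therefore takes polynomial time with no loss in score radius. A planner should seek a large $\tau$ with few shared edges per route. Adding a route never decreases $\tau$, although it can decrease $\kappa_{1/2}$.

\section{Scope and Limitations}
All results concern the path-output model. The lower bounds let a corrupted edge affect different routes differently, so a more restricted adversary may permit more. Coverage is marginal and needs a clean exchangeable calibration split. The inequalities between $b$ and $\tau$ are declared properties of the route family, and checking them may be hard.

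We do not claim polynomial-time algorithms for $\varrho$, for the exactly minimax estimator, or for the list rule. The exact value of $\Gamma_L(\infty)$ is not determined here for $L\ge3$. The paper is theoretical and reports no experiments.

\section{Conclusion}
Certified retrieval over overlapping routes does not need a clean majority. A valid certificate exists until the budget reaches the transversal number. Below half of that number, a correlation game gives the exact dimension-free radius. Above it, the ambiguity number gives the exact list length. The overlap order determines when that list stays short and when a single center can be computed efficiently.

\begin{thebibliography}{99}\small
\bibitem[Ahlswede and Khachatrian(1997)]{ahlswede1997}
R. Ahlswede and L. H. Khachatrian. The complete intersection theorem for systems of finite sets. \emph{European Journal of Combinatorics} 18, 1997.

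\bibitem[Bollob\'as(1965)]{bollobas1965}
B. Bollob\'as. On generalized graphs. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 16, 1965.

\bibitem[Cambus et~al.(2026)]{cambus2026}
M. Cambus, D. Melnyk, T. Milentijevi\'c, and S. Schmid. Practical validity conditions for Byzantine-tolerant federated learning. arXiv:2605.15887, 2026.

\bibitem[Cao et~al.(2026)]{cao2026}
S. Cao, Z. Zhang, R. Chen, R. Cao, W. Zhang, S. Zhang, J. Liu, X. Zeng, H. Geng, and F. Gu. CertBind from multimodal connectivity to certifiable retrieval decisions. arXiv:2608.06516, 2026.

\bibitem[Charikar et~al.(2017)]{charikar2017}
M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. In \emph{STOC}, 2017.

\bibitem[Dembo et~al.(2001)]{dembo2001}
A. Dembo, A. Kagan, and L. A. Shepp. Remarks on the maximum correlation coefficient. \emph{Bernoulli} 7, 2001.

\bibitem[Dinur et~al.(2005)]{dgkr2005}
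I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. \emph{SIAM Journal on Computing} 34, 2005.

\bibitem[Dinur and Safra(2005)]{dinur2005}
I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. \emph{Annals of Mathematics} 162, 2005.

\bibitem[Frankl(1987)]{frankl1987}
P. Frankl. The shifting technique in extremal set theory. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1987.

\bibitem[Hirt and Maurer(2000)]{hirt2000}
M. Hirt and U. Maurer. Player simulation and general adversary structures in perfect multiparty computation. \emph{Journal of Cryptology} 13, 2000.

\bibitem[Hsu and Sabato(2016)]{hsu2016}
D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{Journal of Machine Learning Research} 17, 2016.

\bibitem[Khot and Regev(2008)]{khot2008}
S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\eps$. \emph{Journal of Computer and System Sciences} 74, 2008.

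\bibitem[Lov\'asz(1975)]{lovasz1975}
L. Lov\'asz. On the ratio of optimal integral and fractional covers. \emph{Discrete Mathematics} 13, 1975.

\bibitem[Maurer et~al.(2015)]{maurer2015}
A. Maurer, S. Tixeuil, and X. D\'efago. Communicating reliably in multihop dynamic networks despite Byzantine failures. In \emph{SRDS}, 2015.

\bibitem[Milentijevi\'c and Schmid(2026)]{milentijevic2026}
T. Milentijevi\'c and S. Schmid. Fast multidimensional approximate agreement with optimal resilience using ball validity. arXiv:2609.07599, 2026.

\bibitem[Minsker(2015)]{minsker2015}
S. Minsker. Geometric median and robust estimation in Banach spaces. \emph{Bernoulli} 21, 2015.

\bibitem[R\'enyi(1959)]{renyi1959}
A. R\'enyi. On measures of dependence. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 10, 1959.

\bibitem[Selman(1979)]{selman1979}
A. L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. \emph{Mathematical Systems Theory} 13, 1979.

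\bibitem[Sion(1958)]{sion1958}
M. Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics} 8, 1958.

\bibitem[Sun et~al.(2006)]{sun2006}
J. Sun, S. Boyd, L. Xiao, and P. Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. \emph{SIAM Review} 48, 2006.

\bibitem[Vovk et~al.(2005)]{vovk2005}
V. Vovk, A. Gammerman, and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\end{thebibliography}
\end{document}
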